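# The Exact Minimax Risk for Small Treatment Assignment Effects Under Non-adherence

Claude

*Autonomous unpublished manuscript*

## Abstract

When patients may depart from an assigned treatment, records of what they actually took can sharpen estimates of the effect of assignment. Chen, Chang and Wiens (2025) gave a sufficient condition, met when effects are small, for the conditional front-door adjustment (CFD) to have lower asymptotic variance than the standard backdoor adjustment (SBD). We determine the smallest error that *any* estimator can achieve for small effects, including its leading constant.

Let intake take $K$ values, and let $\delta$ and $\tau$ bound the standardized effects of assignment on intake and of intake on the outcome. As $\delta,\tau\to0$, the normalized minimax risk is asymptotically that of estimating a normal mean bounded by $\delta\tau$ at noise variance
$$V=\frac{\delta^2+\tau^2}{n}+\frac{K(1-e^{-n/K})}{n^2}.$$
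This holds for every growth rate of $K$, provided $n^2V\to\infty$. Up to constants, it holds at every sample size. Estimators that ignore intake obey the same formula with $1/n$ in place of $V$. The optimum is attained by shrinking a pooled front-door estimator, and it can exceed the semiparametric efficiency bound by a polynomial factor.

**Data and Code Availability.** The results are theoretical and use no data or code.

**Institutional Review Board (IRB).** No human subjects were involved.

## 1 Introduction

We consider how accurately the effect of assigning a treatment can be estimated when intake may differ from assignment. A clinician chooses the prescription but not the intake, so the relevant quantity is the conditional average treatment effect of the assignment (CATEA).

Chen et al. (2025) compared two CATEA estimators within one covariate stratum. SBD ignores intake, while CFD uses it. For binary intake and two-sided non-adherence, their main result (Proposition 3 and Appendix D.4) is
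$$\lim_{n\to\infty}n\{\operatorname{Var}\hat\Phi^{\rm SBD}-\operatorname{Var}\hat\Phi^{\rm CFD}\}>2V_Y-\frac{2V_Y\Delta_A^2}{\rho}-\frac{2(1-\rho)V_A\Delta_Y^2}{\rho}.\tag{1}$$
Here $\Delta_A$ is the effect of assignment on intake and $\Delta_Y$ is the effect of intake on the outcome. The quantities $V_A,V_Y$ are common conditional variances, and $\rho$ is the smallest probability of an assignment–intake pair.

Inequality (1) shows that intake helps when effects are small. It does not say how much help is possible. Semiparametric theory answers that question for a fixed distribution, but its bound vanishes with the effects. Second-order noise and biased estimators then become important, and the bound accounts for neither.

Our contributions are the following:

- We find the minimax risk for small effects, with its exact constant, for binary intake and for any number of intake levels (Theorem 2). No lower bound on $\rho$ is needed.
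- We find the corresponding risk without intake data (Proposition 1), which gives the exact value of recording intake.
- We give the minimax rate at every sample size (Corollary 3) and replace (1) by a finite-sample identity (Proposition 4).

## 2 Related Work

Ramsahai (2012) and Gupta et al. (2021) compared backdoor and front-door estimators in linear Gaussian models and showed that a combined estimator improves on both in large samples. The sharpest comparison we know in the present model is that of Gorbach et al. (2023, Propositions 1 and 2). They give the exact difference of asymptotic variances, and they give the efficiency bound, which also follows from Rotnitzky and Smucler (2020). Liu et al. (2026) study the same efficiency gain for surrogate outcomes. These efficiency bounds hold the distribution fixed as $n$ grows. Jung (2025) gives error upper bounds for heterogeneous front-door learners with general covariates.

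The pooled estimator that we start from is known. Rahier et al. (2021) use it under one-sided non-adherence. Grünewälder and Obermayer (2011) show that its analogue for acyclic Markov reward processes is the best unbiased estimator. We allow biased estimators as well.

Rates of the form $1/n+K/n^2$ are familiar for related functionals; see Robins et al. (2009) and, for discrete confounders under effect homogeneity, Zeng et al. (2024). Those results concern rates rather than leading constants.

Our lower bound uses three established devices: random-sign priors, as in Robins et al. (2009); priors on Poisson intensities, as in Wu and Yang (2016); and reduction to a hardest one-dimensional problem, as in Donoho and Liu (1991). To our knowledge, Theorem 2 and the prior that yields its constant are new.

## 3 Background

### 3.1 Problem setup

As in the analysis of Chen et al., we fix a covariate stratum and observe $n$ independent copies $(t_i,a_i,y_i)$ of $(T,A,Y)$. Assignment $T$ is binary, intake $A$ takes at most $K\ge2$ values, and the outcome $Y$ is real. Their causal graph has full mediation and no hidden confounding. Within the stratum it implies that $Y\perp T\mid A$ and that the CATEA is
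$$\Phi=\mathbb E[Y\mid T=1]-\mathbb E[Y\mid T=0].$$
We assume this conditional independence throughout.

### 3.2 Non-adherence settings

The case $K=2$ contains one-sided and two-sided non-adherence. Larger $K$ describes doses, substitute drugs or patterns of missed days. We let $K$ depend on $n$, and some levels may be arbitrarily rare.

### 3.3 SBD, CFD and the pooled approach

Let $n_a$ count the units with intake $a$, and let $n_{ta}$ count those that also have assignment $t$. Write $\bar y_a$ and $\bar y_{ta}$ for the corresponding outcome means. Let $\hat\pi$ be the fraction assigned to treatment and $\hat p_t(a)$ the frequency of $a$ in arm $t$. Put $\hat\nu=\hat\pi(1-\hat\pi)$ and $\hat d_a=\hat p_1(a)-\hat p_0(a)$.

The estimator $\hat\Phi^{\rm SBD}$ is the difference of the two arm means. CFD and the pooled front-door estimator (PFD) are
$$\hat\Phi^{\rm CFD}=\sum_a\hat d_a\{(1-\hat\pi)\bar y_{0a}+\hat\pi\bar y_{1a}\},\qquad \hat\Phi^{\rm PFD}=\sum_a\hat d_a\bar y_a .$$
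Sums of sample quantities run over observed levels. For a level seen in only one arm, CFD uses that arm's mean, as in the one-sided formula of Chen et al. All estimators are set to zero if an arm is empty.

## 4 Theoretical Analysis

### 4.1 Setup

Let $\pi=P(T=1)$, $\nu=\pi(1-\pi)$ and $s=(T-\pi)/\sqrt\nu$. Define
$$f(a)=\mathbb E[s\mid A=a],\qquad g(a)=\mathbb E[Y\mid A=a]-\mathbb EY.$$
Conditional independence gives
$$\psi:=\sqrt\nu\,\Phi=\mathbb E[f(A)g(A)].$$
For binary intake, $\mathbb Ef^2=\nu\Delta_A^2/\operatorname{Var}A$ and $\mathbb Eg^2=\Delta_Y^2\operatorname{Var}A$.

Fix a closed interval $J\subset(0,1)$ of positive length and a constant $B\ge10$. For $\delta,\tau\in(0,1]$, let $\mathcal P=\mathcal P(K,\delta,\tau)$ consist of the laws satisfying:

- **(A1)** $\pi\in J$, $\operatorname{Var}(Y\mid A)=1$, and $\mathbb E[(Y-\mathbb EY)^4\mid A]\le B$.
- **(A2)** $\mathbb Ef^2\le\delta^2$, and $\mathbb E[g^2\mid T=t]\le\tau^2$ for $t=0,1$.
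- **(A3)** $\operatorname{Var}(s\mid A)\le1+\sqrt\delta$.

The common outcome variance is the assumption behind (1), scaled so that $V_Y=1$. Condition (A2) bounds the two effects and implies $|\psi|\le\delta\tau$. Condition (A3) is automatic when $\pi=1/2$, and we show that it is unnecessary when $K$ is bounded.

The normalized minimax risk is
$$R=\inf_{\hat\Phi}\sup_{P\in\mathcal P}\ \nu\,\mathbb E_P(\hat\Phi-\Phi)^2 .$$
Define $R^{\rm BD}$ in the same way, with the infimum restricted to estimators that use only the pairs $(t_i,y_i)$.

Our benchmark is the minimax risk for a bounded normal mean,
$$\mathcal N(c,v)=\inf_d\sup_{|\theta|\le c}\mathbb E\{d(\theta+\sqrt v\,Z)-\theta\}^2,\qquad Z\sim N(0,1).$$
Finally, put
$$D=K(1-e^{-n/K}),\qquad V=\frac{\delta^2+\tau^2}{n}+\frac{D}{n^2},\qquad m=\frac{\delta\tau}{\sqrt V}.$$
Up to an error of at most one, $D$ is the largest possible expected number of distinct intake levels in the sample.

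### 4.2 Exact minimax risks

Limits are taken as $n\to\infty$, with $K,\delta,\tau$ allowed to depend on $n$. The symbol $\sim$ means that the ratio tends to one.

**Proposition 1 (without intake).** *If $\delta,\tau\to0$, then $R^{\rm BD}\sim\mathcal N(\delta\tau,1/n)$.*

**Theorem 2 (with intake).** *Suppose that $n^2V\to\infty$ and that one of the following holds:*

1. *$\delta,\tau\to0$, with $K$ arbitrary;*
2. *$\delta\tau\to0$, $K=o(n)$ and $1/2\in J$.*

*Then*
$$R\sim\mathcal N(\delta\tau,V).$$
*The maximal risk of PFD is at most $(1+o(1))V$, so PFD is asymptotically minimax when $m\to\infty$.*

*These conclusions also hold with (A3) deleted whenever $\min(n\delta^2,D)=o(n^2V)$, and in particular whenever $K$ is bounded.*

The second hypothesis covers the case in which only one of the two effects is small. The requirement $n^2V\to\infty$ excludes only the corner where $K$ is bounded and both $\delta$ and $\tau$ are $O(n^{-1/2})$. The next statement has no exclusions.

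**Corollary 3 (every sample size).** *There are constants $c,C>0$, depending only on $J$ and $B$, such that for all $n\ge1$, $K\ge2$ and $\delta,\tau\in(0,1]$,*
$$c\min(\delta^2\tau^2,V)\le R\le C\min(\delta^2\tau^2,V).$$

The proofs are in Appendices B–D. The main step is the lower bound when $K$ is proportional to $n$. There the least favorable prior hides both effects in a small fraction of levels that are sampled less often than the rest. Their sampling rates are chosen using the identity $\int_0^1\ell^{j-1}d\ell=1/j$. This makes the likelihood score weight a level with $j$ observations as PFD does.

### 4.3 Analytical comparison

Suppose that $\delta,\tau\to0$ and $n^2V\to\infty$. The two formulas give three regimes, and $\mathcal N$ describes the transitions between them exactly.

| Size of the effect | $R^{\rm BD}$ | $R$ | Value of intake data |
|---|---|---|---|
| $\delta^2\tau^2\ll V$ | $\delta^2\tau^2$ | $\delta^2\tau^2$ | None in the worst case |
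| $V\ll\delta^2\tau^2\ll1/n$ | $\delta^2\tau^2$ | $V$ | Needed to beat the zero estimator |
| $\delta^2\tau^2\gg1/n$ | $1/n$ | $V$ | Risk is multiplied by $\delta^2+\tau^2+D/n$ |

**The advantage of using intake does not keep growing as effects shrink.** For binary intake it disappears once either $\delta$ or $\tau$ is $o(n^{-1/2})$.

**The efficiency bound can be far too optimistic.** On $\mathcal P$, the normalized bound of Gorbach et al. is $\{\mathbb Ef^2+\mathbb E[s^2\operatorname{Var}(g\mid T)]\}/n$, which is at most $(\delta^2+\tau^2)/n$. For $\delta=\tau=n^{-1/4}$ and $K=\lceil n^{3/4}\rceil$, this is at most $2n^{-3/2}$, whereas $R\sim n^{-5/4}$.

The two estimators in (1) can also be placed exactly relative to PFD. Let $\mathcal D=(t_i,a_i)_{i\le n}$ and $\sigma_a^2=\operatorname{Var}(Y\mid A=a)$. For each level seen in both arms, define
$$\gamma_a=\frac{\sigma_a^2\,n_{0a}n_{1a}}{n_a\,n^2\hat\nu^2},\qquad \chi_a=\frac{\hat\nu\,\hat d_a^{\,2}}{\hat p_0(a)\hat p_1(a)}.$$

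**Proposition 4.** *Assume only that $Y\perp T\mid A$ and that variances are finite. If both arms are nonempty, the three estimators have the same mean given $\mathcal D$, and*
$$\operatorname{Var}(\hat\Phi^{\rm SBD}\mid\mathcal D)=\operatorname{Var}(\hat\Phi^{\rm PFD}\mid\mathcal D)+\sum_a\gamma_a,$$
$$\operatorname{Var}(\hat\Phi^{\rm CFD}\mid\mathcal D)=\operatorname{Var}(\hat\Phi^{\rm PFD}\mid\mathcal D)+\sum_a\gamma_a\chi_a^2 .$$
*The sums run over levels seen in both arms.*

Thus PFD is never worse than either estimator. Given $\mathcal D$, CFD beats SBD exactly when $\sum_a\gamma_a(1-\chi_a^2)>0$, a condition that does not involve $\Delta_Y$. This elementary identity is a finite-sample counterpart of Proposition 1 of Gorbach et al.

### 4.4 Numerical comparison

Let $\delta,\tau\to0$ with $n\delta^2\tau^2\to\infty$, and hold $n/K$ fixed. The efficiency bound would suggest that $R/R^{\rm BD}\to0$. The true limit is $(K/n)(1-e^{-n/K})$.

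| Observations per level, $n/K$ | 0.5 | 1 | 2 | 5 | 20 |
|---|---|---|---|---|---|
| Limit of $R/R^{\rm BD}$ | 0.787 | 0.632 | 0.432 | 0.199 | 0.050 |

## 5 Implementing the Optimal Estimator

When $m\to\infty$ we use PFD, and when $m\to0$ we report zero. Between these cases we shrink PFD.

Put $S=n\sqrt V$ and $\hat s_i=(t_i-\hat\pi)/\sqrt{\hat\nu}$, and let $\bar y$ be the overall outcome mean. Estimate the variance of $n\sqrt\nu\,\hat\Phi^{\rm PFD}$ by
$$\hat Q=\sum_a\frac1{n_a}\Big(\sum_{i:a_i=a}\hat s_i\Big)^2+\sum_i\hat s_i^2\Big\{(\bar y_{a_i}-\bar y)^2-\frac1{n_{a_i}}\Big\}.$$
Draw an independent $Z\sim N(0,1)$ and set
$$W=\frac{n\sqrt{\hat\nu}\,\hat\Phi^{\rm PFD}+(S^2-\hat Q)_+^{1/2}Z}{S},\qquad \hat\Phi^*=\sqrt{V/\tilde\nu}\;d_m(W).\tag{2}$$
Here $\tilde\nu=\tilde\pi(1-\tilde\pi)$, where $\tilde\pi$ is the point of $J$ nearest to $\hat\pi$. The rule $d_m$ attains $\mathcal N(m,1)$. For $m\le1$ it is $d_m(w)=m\tanh(mw)$ (Casella and Strawderman, 1981).

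The added noise brings the variance up to the level for which $d_m$ is designed. Averaging (2) over $Z$ removes the randomization and cannot increase the risk.

## 6 Conclusion

We determined how much recorded intake can improve the estimation of a small assignment effect. With or without intake, the minimax risk is asymptotically that of a bounded normal mean. Observing intake changes the noise variance from $1/n$ to $V$.

**Limitations.** Like (1), our results concern one stratum and rely on full mediation. The minimax results also assume a fourth moment. The lower bounds use two-sided laws, so the risk over one-sided laws alone may be smaller. Outside the hypotheses of Theorem 2 we obtain the rate but not the constant. Finally, the shrinkage step requires $\delta$ and $\tau$, although PFD itself needs no tuning.

## Appendix A. Standard Facts

Throughout, $S^2=n^2V=n\delta^2+n\tau^2+D$. It suffices to prove each limit statement along a further subsequence of any subsequence. We therefore assume, when needed, that a numerical sequence converges in $[0,\infty]$.

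**Fact 1 (bounded normal mean).** The function $\mathcal N$ is nondecreasing in both arguments and satisfies $\mathcal N(kc,k^2v)=k^2\mathcal N(c,v)$. It is therefore continuous. Moreover,
$$\mathcal N(m,1)\to1\quad(m\to\infty),\qquad \mathcal N(m,1)/m^2\to1\quad(m\to0).$$
The minimax rule $d_m$ is the posterior mean for a prior on $[-m,m]$. See Casella and Strawderman (1981), Bickel (1981) and Donoho et al. (1990).

It follows that $\mathcal N(c,v)\asymp\min(c^2,v)$. Also $|d_m|\le m$ and $0\le d_m'\le m^2$, since $d_m'$ is a posterior variance. We set $\mathcal N(c,\infty)=c^2$.

Call $(P_{n,\theta})_{|\theta|\le M}$ *locally asymptotically normal (LAN) with information $I$* if, under $P_{n,0}$ and for each $\theta$,
$$\log\frac{dP_{n,\theta}}{dP_{n,0}}=\theta\Gamma_n-\tfrac12\theta^2I+o_p(1),\qquad \Gamma_n\Rightarrow N(0,I).$$
Informations add over independent families.

**Fact 2 (Hájek–Le Cam bound).** Consider a LAN family, extended to carry unobserved variables $\vartheta_n$ and events $E_n$. Suppose that under each $\theta$ we have $\vartheta_n\to\theta$ in probability and $P(E_n)\to1$. Then all randomized estimators satisfy
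$$\liminf_n\sup_{|\theta|\le M}\mathbb E_\theta[(\hat\theta_n-\vartheta_n)^2\mathbf 1_{E_n}]\ge\mathcal N(M,1/I).$$

To see this, clip $\hat\theta_n$ and $\vartheta_n$ to $[-M,M]$, which cannot increase the loss. By Prohorov's theorem and Le Cam's third lemma, a subsequence of the clipped estimators converges in law under every $\theta$. The limits are the laws of one randomized estimator in the normal shift experiment with information $I$ (van der Vaart, 1998, Theorems 9.3 and 9.4). The claim follows because the clipped loss is bounded and continuous.

**Fact 3 (linear families).** Suppose the likelihood ratio is $\prod_{i\le k}(1+\theta\xi_i)$, where the $\xi_i$ are i.i.d. and centered under $\theta=0$. If $k\mathbb E\xi^2\to I$ and $k\mathbb E\xi^4\to0$, the family is LAN with information $I$. This follows by expanding the logarithm and applying Lyapunov's theorem.

## Appendix B. Upper Bound in Theorem 2

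We bound the risk of PFD, prove a normal approximation, and then analyze the shrinkage step. All bounds are uniform over $\mathcal P$, and $C$ depends only on $J$ and $B$.

The estimators are invariant to shifts of $Y$, so assume $\mathbb EY=0$. By (A1), $s$, $f$ and $g$ are bounded. Given $\mathcal D$, the errors $\epsilon_i=y_i-g(a_i)$ are independent and centered, with unit variance and bounded fourth moments. Either hypothesis of the theorem gives
$$\sqrt n\,|\psi|\le\sqrt n\,\delta\tau\le S\min(\delta,\tau)=o(S).\tag{3}$$

### B.1 Risk of PFD

Let $\bar s_a$ be the mean of the $s_i$ at level $a$, and let $\bar s$ be their overall mean. When both arms are nonempty, $\hat d_a=\sqrt\nu\,n_a(\bar s_a-\bar s)/(n\hat\nu)$. Hence
$$n\sqrt\nu\,\hat\Phi^{\rm PFD}=\frac\nu{\hat\nu}\,(n\psi+G_1+G_2-n\bar s\bar y),\tag{4}$$
where
$$G_1=\sum_i\{s_ig(a_i)-\psi\},\qquad G_2=\sum_i\bar s_{a_i}\epsilon_i .$$
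By (A2), $\operatorname{Var}G_1\le n\mathbb E[s^2g^2]\le n\tau^2$. Given $\mathcal D$, the term $G_2$ is centered with variance $H=\sum_an_a\bar s_a^2$. Conditioning on the intakes gives
$$\mathbb EH=n\mathbb Ef^2+\sum_aP(n_a\ge1)\operatorname{Var}(s\mid A=a).$$
By concavity, and the inequality $e^{-u}-(1-u/n)^n\le u^2e^{-u}/n$ for $0\le u\le n$,
$$\sum_aP(n_a\ge1)\le K\{1-(1-1/K)^n\}\le D+1.\tag{5}$$
Thus (A3) gives $\mathbb EH\le n\delta^2+(1+\sqrt\delta)(D+1)$.

We have $\sqrt\delta D=o(S^2)$. This is clear if $\delta\to0$, and otherwise $S^2\asymp n$ and $D\le K=o(n)$. Therefore
$$Q:=\mathbb E(G_1+G_2)^2=\operatorname{Var}G_1+\mathbb EH\le(1+o(1))S^2.\tag{6}$$

This is the only use of (A3). Without it, the identity $s^2=1+s\,\mathbb Es^3$ gives $\operatorname{Var}(s\mid A=a)\le1+C|f(a)|$. By (5), Cauchy–Schwarz and $P(n_a\ge1)\le nP(A=a)$,
$$\sum_aP(n_a\ge1)|f(a)|\le C\min\big\{D+1,\ \sqrt{(D+1)n\delta^2}\big\}.$$
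So (6) still holds when $\min(n\delta^2,D)=o(S^2)$.

Cauchy–Schwarz and the fourth-moment bound give $\mathbb E(n\bar s\bar y)^2\le C$. On the event $|\hat\pi-\pi|\le n^{-1/3}$, we have $|\nu/\hat\nu-1|\le C|\hat\pi-\pi|$ for large $n$. The complement has probability at most $2e^{-2n^{1/3}}$. On it, the risk given $\mathcal D$ is bounded, because the weights of PFD have absolute sum at most two. Combining (3), (4) and (6) yields
$$\nu\,\mathbb E(\hat\Phi^{\rm PFD}-\Phi)^2\le(1+o(1))V.\tag{7}$$

By Fact 1, this proves the upper bound when $m\to\infty$. When $m\to0$, the zero estimator has risk at most $\delta^2\tau^2\sim\mathcal N(\delta\tau,V)$. It remains to treat a limit of $m$ in $(0,\infty)$.

### B.2 Normal approximation

We first show that $\operatorname{Var}H\le CS^2$. Given the intakes, the terms of $H$ are independent, and the term for an observed level has variance at most $C\{n_af(a)^2+1\}$. The conditional mean of $H$ is
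$$\sum_if(a_i)^2+\sum_a\mathbf 1\{n_a\ge1\}\operatorname{Var}(s\mid A=a).$$
The first sum has variance at most $Cn\delta^2$. The second has variance at most $C(D+1)$, because the indicators are negatively correlated. The law of total variance proves the claim, so $H=\mathbb EH+O_p(S)$.

Given $\mathcal D$, the absolute third moments of the summands of $G_2$ add up to at most $CH$. Those of $G_1$ add up to at most $Cn\tau^2$. Apply Lindeberg replacement first to $G_2$, conditionally on $\mathcal D$, and then to $G_1$. For each real $u$,
$$\mathbb Ee^{iu(G_1+G_2)/S}=\mathbb E\big[e^{iuG_1/S}e^{-u^2H/(2S^2)}\big]+O(1/S)=e^{-u^2Q/(2S^2)}+o(1).\tag{8}$$

### B.3 Variance estimation and shrinkage

The first sum in $\hat Q$ equals $(\nu/\hat\nu)(H-n\bar s^2)$, which is $\mathbb EH+o_p(S^2)$.

For the second sum, consider $Q_2=\sum_is_i^2(\bar y_{a_i}^2-1/n_{a_i})$. Given $\mathcal D$, it has mean $\sum_is_i^2g(a_i)^2$ and variance at most $C\sum_{a:n_a\ge1}\{n_ag(a)^2+1\}$. That conditional mean has variance at most $Cn\tau^2$. Using (3),
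$$Q_2=n\mathbb E[s^2g^2]+O_p(S)=\operatorname{Var}G_1+o_p(S^2).$$
Both $\sum_i\bar y_{a_i}^2$ and $\sum_i1/n_{a_i}$ are $O_p(S^2)$. Also $n\bar y^2=O_p(1)$ and $\max_i|\hat s_i^2-s_i^2|=o_p(1)$. Replacing $s_i$ by $\hat s_i$ and $\bar y_a$ by $\bar y_a-\bar y$ therefore changes $Q_2$ by $o_p(S^2)$. Thus $\hat Q=Q+o_p(S^2)$.

Together with (3), (4), (6) and (8), this shows that, along every sequence of laws in $\mathcal P$,
$$W-\theta_n\Rightarrow N(0,1),\qquad \theta_n=\psi/\sqrt V\in[-m,m].$$
The functions $z\mapsto\{d_m(\theta_n+z)-\theta_n\}^2$ are uniformly bounded and uniformly Lipschitz by Fact 1. The ratio $\nu/\tilde\nu$ is bounded and tends to one in probability. Hence
$$\frac\nu V\,\mathbb E(\hat\Phi^*-\Phi)^2=\mathbb E\{d_m(\theta_n+Z)-\theta_n\}^2+o(1)\le\mathcal N(m,1)+o(1).$$
This completes the upper bound. ∎

## Appendix C. Lower Bound in Theorem 2

The proof has four steps:

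1. Pass to a Poisson experiment (C.1).
2. Build a block of two levels, which accounts for $n\delta^2+n\tau^2$ (C.2).
3. Build a block of many levels, which accounts for $D$ (C.3).
4. Combine the blocks (C.4).

Deleting (A3) enlarges $\mathcal P$, so we keep it. Fix $\varepsilon\in(0,1/2)$. Constants may now depend on $\varepsilon$ and on the fixed features of the priors.

### C.1 Poisson experiment

If $n/K\to0$, replace $K$ by $\lceil n/\varepsilon\rceil$. This shrinks $\mathcal P$ and multiplies $V$, and hence $\mathcal N(\delta\tau,V)$, by at least $1-\varepsilon$. We may therefore assume
$$n/K\to\lambda_*\in(0,\infty],\qquad m\to m_*\in[0,\infty],\qquad D/S^2\to w\in[0,1].$$
If $\delta,\tau\to0$, fix $\pi_0$ in the interior of $J$. Otherwise the second hypothesis holds and $S^2\asymp n$. Then $w=0$, and we take $\pi_0=1/2$. In particular,
$$w>0\quad\text{implies}\quad K\to\infty,\quad S^2=O(K),\quad\delta,\tau\to0.\tag{9}$$
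In this appendix, $\nu_0=\pi_0(1-\pi_0)$ and $s=(T-\pi_0)/\sqrt{\nu_0}$.

Give each level a triple $(\lambda_a,\alpha_a,\beta_a)$. Independently across levels, observe a Poisson$(\lambda_a)$ number of independent units with
$$T\sim\operatorname{Bernoulli}(\pi_0+\sqrt{\nu_0}\,\alpha_a),\qquad Y\sim N(\beta_a,1),\qquad T\perp Y.$$
The law of $T$ has density $1+\alpha_as$ relative to Bernoulli$(\pi_0)$.

With $\Lambda=\sum_a\lambda_a$, the triples define a law $P$ with level probabilities $p_a=\lambda_a/\Lambda$. For this law,
$$\pi=\pi_0+\sqrt{\nu_0}\sum_ap_a\alpha_a,\qquad \sqrt{\nu_0}\,\Phi=\frac{\nu_0}{\nu}\Big\{\sum_ap_a\alpha_a\beta_a-\sum_ap_a\alpha_a\sum_ap_a\beta_a\Big\}.\tag{10}$$

Our priors will have $\Lambda=n'+O_p(\sqrt n)$, where $n'=n+n^{2/3}$. At least $n$ units are then observed with probability tending to one. Given the triples and the total count, $n$ units drawn at random without replacement are i.i.d. from $P$. Any estimator can be applied to them.

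We will use Fact 2 with the event that the count is at least $n$, that $P\in\mathcal P$, and that $|\nu-\nu_0|\le n^{-1/3}$.

### C.2 The two-level block

This block has two levels, each of intensity $n'\omega/2$, with effects $(\alpha,\beta)$ and $(-\alpha,-\beta)$. It contributes zero to $\sum_a\lambda_a\alpha_a$ and to $\sum_a\lambda_a\beta_a$. It contributes $n'\omega\alpha\beta$ to $\sum_a\lambda_a\alpha_a\beta_a$.

The information matrix per unit is diagonal, with entries $\iota(\alpha)=\mathbb E_{\pi_0}[s^2/(1-\alpha^2s^2)]$ and $1$. Suppose that $n\omega\to\infty$ and $\dot\alpha,\dot\beta=O((n\omega)^{-1/2})$. Expanding the Bernoulli and Gaussian log-likelihoods shows that the path $(\alpha+\theta\dot\alpha,\beta+\theta\dot\beta)$ is LAN with information
$$\lim n\omega\{\iota(\alpha)\dot\alpha^2+\dot\beta^2\},\tag{11}$$
provided $\max|\alpha s|$ stays bounded away from one. If $\dot\alpha=0$, the proviso and the first term are omitted.

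When the block is used alone, $\omega=1$. Then $\pi=\pi_0$ and $\psi=\alpha\beta$. If also $|\alpha|\le\delta$ and $|\beta|\le\tau$, then $P\in\mathcal P$ for large $n$. Indeed, (A1) holds because $\beta^4+6\beta^2+3\le10$. Condition (A3) holds because either $\pi_0=1/2$, or $\delta\to0$ and $\operatorname{Var}(s\mid A)\le1+C\delta$.

### C.3 The many-level block

This block has $K'\in\{K-2,K\}$ levels and mean intensity $\bar\lambda\sim n/K$. It depends on amplitudes $\delta',\tau'>0$, a parameter $r\in[-1,1]$, and a fixed law for a bounded pair $(\ell,\zeta)$ with
$$\ell>0,\qquad\zeta\ge0,\qquad\mathbb E\ell=1,\qquad\mathbb E[\ell\zeta^2]=1.$$
Independently for each level, draw $(\ell,\zeta)$. Independently of that pair, draw signs $(e_1,e_2)$ with probabilities $(1+re_1e_2)/4$. Set
$$\lambda_a=\bar\lambda\ell,\qquad\alpha_a=\delta'\zeta e_1,\qquad\beta_a=\tau'\zeta e_2 .$$

**Lemma 5.** *Suppose that $K\to\infty$, $\delta',\tau'\to0$, $n\delta'^2+n\tau'^2=O(K)$ and $n\delta'\tau'=O(\sqrt K)$. The law of $(\ell,\zeta)$ can be chosen so that the marginal laws of the block's data are LAN in $r$, with information at most*
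$$(1+\varepsilon)\lim\frac{(n\delta'\tau')^2}{D+n\delta'^2+n\tau'^2}.$$
*If $\lambda_*=\infty$, one can take $\ell\equiv1$.*

**Proof.** Put $k_1=\sqrt{\bar\lambda}\,\delta'$ and $k_2=\sqrt{\bar\lambda}\,\tau'$. They have finite limits $\kappa_1,\kappa_2$. Since $Kk_1^2k_2^2=O(1)$, we have $\kappa_1\kappa_2=0$.

*The score.* Consider one level, with count $N$ and observations $(s_i,y_i)_{i\le N}$. Its marginal likelihood ratio relative to $r=0$ is $1+r\xi$, where $\xi=\mathbb E_0[e_1e_2\mid\text{data}]$. Under $r=0$, the signs are independent given the data and $(\ell,\zeta)$. Bayes' rule gives
$$\xi=\mathbb E_0\Big[\tanh\Big(\sum_i\operatorname{artanh}(\delta'\zeta s_i)\Big)\tanh\Big(\tau'\zeta\sum_iy_i\Big)\ \Big|\ \text{data}\Big].\tag{12}$$
Let $U_1=\sum_is_i/\sqrt{\bar\lambda}$ and $U_2=\sum_iy_i/\sqrt{\bar\lambda}$. The two arguments of $\tanh$ are $k_1\{\zeta U_1+O(\delta'N/\bar\lambda)\}$ and $k_2\zeta U_2$. Hence
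$$\frac{|\xi|}{k_1k_2}\le C\,(|U_1|+N/\bar\lambda)\,|U_2|.$$
The right side has bounded moments of every order, because $\bar\lambda$ is bounded below and $k_1,k_2,\ell,\zeta$ are bounded.

It follows that $K'\mathbb E_0\xi^2=O(1)$ and $K'\mathbb E_0\xi^4\to0$, so Fact 3 applies. It also follows that convergence in law of $\xi/(k_1k_2)$ implies convergence of its second moment. Since $K'k_1^2\sim n\delta'^2$, $K'k_2^2\sim n\tau'^2$ and $D/K\to1-e^{-\lambda_*}$, it remains to arrange that
$$\lim\frac{\mathbb E_0\xi^2}{k_1^2k_2^2}\le\frac{1+\varepsilon}{1-e^{-\lambda_*}+\kappa_1^2+\kappa_2^2}.\tag{13}$$

*The case $\lambda_*<\infty$.* Here $\kappa_1=\kappa_2=0$. Fix a small $\eta>0$.

- With probability $\eta$, draw $\ell$ from the density proportional to $e^{\lambda_*\ell}/\ell$ on $[\eta,1]$, and set $\zeta=\zeta_0$.
- Otherwise, set $\ell=c$ and $\zeta=0$.

Choose $c$ and $\zeta_0$ so that $\mathbb E\ell=\mathbb E[\ell\zeta^2]=1$. Then $1\le c\le1/(1-\eta)$, and
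$$\mathbb E[\zeta^2;\ \ell\in du]=\frac{\lambda_*e^{\lambda_*u}}{u\,(e^{\lambda_*}-e^{\eta\lambda_*})}\,du\qquad(\eta\le u\le1).$$

The density of the level's data converges pointwise, and hence in total variation. In the limit, $N$ is mixed Poisson with mean $\lambda_*\ell$, and the $s_i,y_i$ are independent and centered with unit variance. By (12), $\xi/(k_1k_2)$ converges pointwise to $U_1U_2\,\mathbb E[\zeta^2\mid N]$. The left side of (13) is therefore
$$\frac1{\lambda_*^2}\sum_{j\ge1}\frac{j^2h_j^2}{P(N=j)},\qquad h_j=\mathbb E[\zeta^2\mathbf 1\{N=j\}].$$
For $j\ge1$, our choice of density gives
$$h_j=\frac{\lambda_*}{e^{\lambda_*}-e^{\eta\lambda_*}}\,\frac{\lambda_*^j}{j!}\int_\eta^1u^{j-1}du\le\frac{\lambda_*}{e^{\lambda_*}-e^{\eta\lambda_*}}\,\frac{\lambda_*^j}{j!}\,\frac1j .$$
Also $P(N=j)\ge(1-\eta)e^{-c\lambda_*}\lambda_*^j/j!$. Thus the left side of (13) is at most
$$\frac{e^{c\lambda_*}(e^{\lambda_*}-1)}{(1-\eta)(e^{\lambda_*}-e^{\eta\lambda_*})^2}.$$
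This tends to $1/(1-e^{-\lambda_*})$ as $\eta\to0$, so (13) holds for small $\eta$.

*The case $\lambda_*=\infty$.* Take $\ell=1$. Let $\zeta$ be the absolute value of a standard normal variable that is clipped at $\pm L$ and rescaled to unit variance. Put $z_1=\zeta e_1$ and $z_2=\zeta e_2$.

Since $N/\bar\lambda\to1$ in probability, the log-likelihood of $(z_1,z_2)$ relative to $(0,0)$ is
$$\sum_{j=1}^2\big(\kappa_jz_jU_j-\tfrac12\kappa_j^2z_j^2\big)+o_p(1),$$
uniformly over the bounded support. Moreover, $(U_1,U_2)\Rightarrow(\kappa_1z_1+Z_1,\kappa_2z_2+Z_2)$, where $Z_1,Z_2$ are independent standard normals, independent of $(z_1,z_2)$.

If $\kappa_1=\kappa_2=0$, then (12) gives $\xi/(k_1k_2)\Rightarrow Z_1Z_2$, and (13) holds.

If $\kappa_1>0=\kappa_2$, then (12) gives
$$\frac{\xi}{k_1k_2}\Rightarrow\frac{Z_2}{\kappa_1}\,\mathbb E[z_1\mid\kappa_1z_1+Z_1].$$
The second moment of this limit is $\kappa_1^{-2}\{1-\mathbb E\operatorname{Var}(z_1\mid\kappa_1z_1+Z_1)\}$. As $L\to\infty$, the posterior variance and the density of $\kappa_1z_1+Z_1$ converge pointwise to their Gaussian counterparts. By Fatou's lemma, the expected posterior variance has limit inferior at least $1/(1+\kappa_1^2)$. The second moment is therefore at most $(1+\varepsilon)/(1+\kappa_1^2)$ for large $L$, which is (13).

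The case $\kappa_2>0=\kappa_1$ is the same with the indices exchanged. ∎

We use this block only when $w>0$, with $\bar\lambda=n'(1-\omega)/K'$. Here $\omega=0$ if the two-level block is absent. For each $r$, Chebyshev's inequality gives the following for sums over the many-level block:
$$\sum\lambda_a\alpha_a=O_p\Big(\frac{n\delta'}{\sqrt K}\Big),\qquad\sum\lambda_a\beta_a=O_p\Big(\frac{n\tau'}{\sqrt K}\Big),\qquad\sum\lambda_a\alpha_a\beta_a=n\delta'\tau'\{r+o_p(1)\}.\tag{14}$$
Also $\Lambda=n'+O_p(\sqrt n)$, because either $\ell\equiv1$ or $K\asymp n$. Consequently $\pi=\pi_0+O_p(n^{-1/2})$.

In both uses below, $\max_a|\alpha_a|=O(\delta^{3/4})$ and $\max_a|\beta_a|\to0$. The law of large numbers will also give
$$\sum_ap_a\alpha_a^2=\{(1-\varepsilon)^2+o_p(1)\}\delta^2,\qquad\sum_ap_a\beta_a^2=\{(1-\varepsilon)^2+o_p(1)\}\tau^2.\tag{15}$$
Then $P(T=t\mid A=a)/P(T=t)=1+O(\delta^{3/4})$ uniformly in $t$ and $a$. Hence (A1)–(A3) hold with probability tending to one. Finally, (10) gives
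$$n\sqrt{\nu_0}\,\Phi=\frac n{n'}\sum_a\lambda_a\alpha_a\beta_a+O_p\big(\sqrt n\,\delta\tau+n\delta'\tau'/K\big).\tag{16}$$

### C.4 Combining the blocks

**Case 1: $m_*<\infty$ and $w=0$.** We have $n\min(\delta,\tau)^2\le n\delta\tau=mS=o(S^2)$. Therefore $S^2\sim n\max(\delta,\tau)^2$ and $n\min(\delta,\tau)^2\to m_*^2$.

Use the two-level block alone. For $r\in[-1,1]$, take $(\alpha,\beta)=(\delta,r\tau)$ if $\delta\ge\tau$, and $(r\delta,\tau)$ otherwise. Then $\psi=r\delta\tau$, and the information (11) is $m_*^2$. Fact 2 gives
$$\liminf\frac R{\delta^2\tau^2}\ge\mathcal N(1,m_*^{-2})=\lim\frac{\mathcal N(\delta\tau,V)}{\delta^2\tau^2}.$$

**Case 2: $m_*<\infty$ and $w>0$.** Use the many-level block alone, with $K'=K$ and $(\delta',\tau')=(1-\varepsilon)(\delta,\tau)$. Then (15) holds. Lemma 5 applies by (9) and $n\delta\tau=mS$, and it gives information at most $(1+\varepsilon)m_*^2$.

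By (14) and (16), $\sqrt{\nu_0}\,\Phi/(\delta'\tau')\to r$ in probability. Fact 2 gives
$$\liminf\frac R{\delta^2\tau^2}\ge(1-\varepsilon)^4\,\mathcal N\Big(1,\frac1{(1+\varepsilon)m_*^2}\Big).$$
Now let $\varepsilon\to0$.

**Case 3: $m_*=\infty$.** Since $m\le\sqrt n\min(\delta,\tau)$, both $n\delta^2$ and $n\tau^2$ diverge. Fix $M$ and let $|\theta|\le M$. Put $\omega=1$ if $w=0$, and $\omega=\sqrt{\delta+\tau}\to0$ if $w>0$. In both cases $n\omega\to\infty$.

Use the two-level block with
$$\alpha=\frac{(1-\varepsilon)\delta+\theta\tau/S}{\sqrt\omega},\qquad\beta=\frac{(1-\varepsilon)\tau+\theta\delta/S}{\sqrt\omega}.$$
The increments $\tau/S$ and $\delta/S$ are at most $n^{-1/2}=o(\min(\delta,\tau))$. If $w=0$, this gives $P\in\mathcal P$ for large $n$. If $w>0$, it gives $\alpha=O(\delta^{3/4})$ and $\beta\to0$. Expanding the product,
$$n\omega\alpha\beta=(1-\varepsilon)^2n\delta\tau+(1-\varepsilon)\theta\,\frac{S^2-D}S+O(1).\tag{17}$$
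The information (11) is $\lim n\{\iota(\alpha)\tau^2+\delta^2\}/S^2=1-w$. Indeed, if $\delta\to0$ then $\iota(\alpha)\to1$. Otherwise $\iota(\alpha)$ is bounded and $n\tau^2/S^2\to0$.

If $w>0$, add the many-level block on the other $K-2$ levels, with
$$r=\theta/M,\qquad(\delta',\tau')=u(\delta,\tau),\qquad u^2=\frac{(1-\varepsilon)MD}{S\,n\delta\tau}.$$
Since $u^2\le M/m\to0$, this block uses a vanishing share of both effect bounds, and (15) holds. Also $n\delta'\tau'=(1-\varepsilon)MD/S=O(\sqrt K)$, so Lemma 5 applies. The block's information for $\theta$ is at most $(1+\varepsilon)(1-\varepsilon)^2w\le w$. By (14), it adds $(1-\varepsilon)\theta D/S+o_p(S)$ to the right side of (16).

Whether or not $w$ is positive, the total information is at most one. By (3), (16) and (17),
$$\frac{n\sqrt{\nu_0}\,\Phi-(1-\varepsilon)^2n\delta\tau}{(1-\varepsilon)S}\to\theta\quad\text{in probability}.$$
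Fact 2 gives $\liminf R/V\ge(1-\varepsilon)^2\mathcal N(M,1)$. Letting $M\to\infty$ and $\varepsilon\to0$ gives $\liminf R/V\ge1$. Since $\mathcal N(\delta\tau,V)\sim V$ in this case, Theorem 2 is proved. ∎

## Appendix D. Remaining Proofs

### D.1 Proof of Proposition 1

*Upper bound.* Given the assignments, with both arms nonempty, SBD is unbiased. Its variance lies between $1/(n\hat\nu)$ and $(1+\tau^2)/(n\hat\nu)$. Splitting on the event $|\hat\pi-\pi|\le n^{-1/3}$ as in B.1, its normalized risk is at most $(1+o(1))/n$. Lyapunov's theorem also gives
$$\sqrt{n\hat\nu}\,\hat\Phi^{\rm SBD}-\sqrt n\,\psi\Rightarrow N(0,1).$$
Put $m'=\sqrt n\,\delta\tau$. Use SBD if $m'\to\infty$, and zero if $m'\to0$. Otherwise use $(n\tilde\nu)^{-1/2}d_{m'}(\sqrt{n\hat\nu}\,\hat\Phi^{\rm SBD})$ and argue as at the end of B.3.

*Lower bound.* Take $n$ i.i.d. units from the two-level law of C.2 with $\omega=1$ and $(\alpha,\beta)=(r\delta,\tau)$, so that $\psi=r\delta\tau$. Relative to $r=0$, the pair $(T,Y)$ has density $1+r\xi$, where $\xi=\delta s\tanh(\tau Y)$. We have $\mathbb E_0\xi^2\sim\delta^2\tau^2$ and $\mathbb E_0\xi^4=O(\delta^4\tau^4)$.

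If $m'$ has a finite limit, apply Facts 2 and 3 with $r\in[-1,1]$ and information $\lim m'^2$. If $m'\to\infty$, put $r=\theta/m'$ with $|\theta|\le M$. The information for $\theta$ is then one, and we let $M\to\infty$. In both cases $R^{\rm BD}\ge(1-o(1))\mathcal N(\delta\tau,1/n)$. ∎

### D.2 Proof of Corollary 3

*Upper bound.* For all parameter values, $S^2\ge D\ge1/2$ and $\sqrt n\,\delta\tau\le S$. The inequalities of B.1 therefore bound the risk of PFD by $CV$ once $n$ exceeds a constant. For smaller $n$, its risk is bounded and $V\ge1/(2n^2)$. The zero estimator gives $R\le\delta^2\tau^2$.

*Lower bound.* Theorem 2 holds along every admissible sequence, and $S^2\le3n$. Hence there are $\delta_0\in(0,1]$ and $S_0<\infty$ such that $R\ge\frac12\mathcal N(\delta\tau,V)$ whenever $\delta,\tau\le\delta_0$ and $S\ge S_0$. Fact 1 gives the claim in this range.

Suppose instead that $\delta,\tau\le\delta_0$ and $S<S_0$. After decreasing $\delta_0$ if necessary, the two-level laws with $\omega=1$ and $(\alpha,\beta)=(\delta,\pm\tau)$ belong to $\mathcal P$. Their values of $\psi$ differ by $2\delta\tau$. The Kullback–Leibler divergence between their $n$-fold products is $2n\tau^2\le2S_0^2$. Le Cam's two-point bound gives $R\ge c\,\delta^2\tau^2$.

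For general $\delta,\tau$, use the inclusion $\mathcal P(K,\delta_0\delta,\delta_0\tau)\subset\mathcal P(K,\delta,\tau)$. Passing to the smaller class reduces $\min(\delta^2\tau^2,V)$ by a factor of at most $\delta_0^{-4}$. ∎

### D.3 Proof of Proposition 4

Each estimator has the form $\sum_ib_iy_i$, with weights determined by $\mathcal D$. For each estimator, the weights at level $a$ add up to $\hat d_a$. The conditional means therefore agree.

The weights of PFD are constant within each level. Those of SBD and CFD are constant within each assignment–intake cell. Suppose the two cell weights at level $a$ differ by $q_a$. Their sum of squares over that level then exceeds the one for PFD by $q_a^2n_{0a}n_{1a}/n_a$. There is no excess at a level seen in only one arm.

For SBD, $q_a=1/(n\hat\nu)$. For CFD,
$$q_a=\frac{\hat d_a}{n}\Big\{\frac1{\hat p_1(a)}-\frac1{\hat p_0(a)}\Big\}=-\frac{\chi_a}{n\hat\nu}.$$
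Multiplying each excess by $\sigma_a^2$ and summing over levels gives both identities. ∎
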